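# RAMP: Ranking from Mixed Pairs Characterizes Realizable Offline RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning with verifiable rewards (RLVR) trains on a log of $M$ prompts with $N$ verified responses each. We characterize when such a log suffices and determine how large its groups should be. In our setting, the verifier is deterministic and lies in a known class, prompts can be reworded, and the learned policy must stay within the support of a known reference. Guarantees are uniform over prompt distributions and references. A class is learnable if and only if its *mixed-pair dimension* $d$ is finite. This can hold even when no score class of finite VC dimension represents the verifiers. On prompts with reference pass rate at least $p$, the worst minimax accuracy gap among classes of dimension $d\ge2$ is, up to logarithms and truncation at one,

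$$\frac dM+\frac d{MNp}+\min\left\{\frac d{MN(N-1)p^2},\ \sqrt{\frac{\zeta d}{MNp}}\right\},$$

where $\zeta$ bounds the fraction of harder prompts. At a fixed verification budget, groups of size about $1/p$ are therefore minimax optimal. For constant $\zeta$, they improve quadratically on single rollouts. Recovering the reference conditioned on correctness requires exactly one further ingredient, the prompt's pass rate. The characterization extends to stochastic labels. Our general learners are not efficient. For linear scores, an efficient learner attains the branch with denominator $MN(N-1)p^2$, and that denominator is unavoidable in polynomial time under subexponential hardness of Learning with Errors (LWE).

## 1 Introduction

RLVR improves a language model using a program that marks each sampled response as correct or incorrect. Training typically samples a group of responses to each prompt and compares their labels (Shao et al., 2024). Offline RLVR samples these groups once, from a reference policy, and then learns from the resulting log (Shu et al., 2026).

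The APEX paper (Anonymous, 2026) identifies a natural target for this log. Its *accuracy projection* is the reference conditioned on correctness. The paper argues that groups containing both correct and incorrect responses are the most informative. It supports this with a single-prompt bound of order $d_{\rm eff}/[Nq(1-q)]$, where $q$ is the correct fraction, assuming a realizable score class with curvature and calibration conditions. Three questions remain. Which verifiers permit generalization to new prompts? Are mixed groups necessary? Is the projection harder to learn than an accurate policy? Appx. A discusses related work.

The answers depend on separating the order of responses from the difficulty of a prompt. A simple score may place correct responses above incorrect ones, while the cutoff between them varies arbitrarily across prompts. Labels are then unpredictable, but accuracy is learnable. A *mixed pair*, consisting of one correct and one incorrect response to the same prompt, constrains the order whatever the cutoff is.

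We show that every learnable problem has approximately this form. RAMP (Ranking from Mixed Pairs) builds a short list of comparators. It selects one either by checking logged mixed pairs or by pooling individual labels across prompts. These two modes give the two branches of the minimax rate.

We make three contributions, under the realizability and support assumptions of Sec. 2.1. ***First***, finite mixed-pair dimension is necessary and sufficient for learning. The same condition governs logs with one rollout per prompt and online learners with unlimited reference-supported queries (Secs. 2 and 3). ***Second***, we determine the worst-case minimax gap in all five parameters $d,M,N,p,\zeta$, up to logarithms. When $N\ge1/p$, the rate is tight for every class with $d\ge2$. For linear scores, we also show under subexponential LWE that efficient learning needs groups (Sec. 4). ***Third***, for finite $d$, recovering the projection is equivalent to predicting the pass rate, up to constant factors and a vanishing statistical term. We also extend the characterization to stochastic labels, which covers offline contextual bandits with binary rewards (Sec. 5).

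## 2 From Verifier Classes to Mixed Pairs

A characterization should ignore label patterns that never affect which response to choose. We first fix the learning problem and then define a dimension with this property.

### 2.1 Logged Groups Under Reference Support

The prompt set $\mathcal X$ and response set $\mathcal Y$ are countable. An instance consists of a prompt distribution $\mathcal D$, a reference $\pi_{\rm ref}$, and a verifier $r:\mathcal X\times\mathcal Y\to\{-1,+1\}$ from a class $\mathcal R$. The learner knows $\mathcal R$ and $\pi_{\rm ref}$.

A *group of size $N$* consists of a prompt $x\sim\mathcal D$ and $N$ independent responses from $\pi_{\rm ref}(\cdot\mid x)$. The log contains $M$ independent groups and their labels. The learner returns a policy $\hat\pi\ll\pi_{\rm ref}$. Only verified responses count toward its budget.

Write

$$\mathcal Y_+(x)=\{y:r(x,y)=1\},\qquad \pi^+(x)=\pi(\mathcal Y_+(x)\mid x),\qquad q(x)=\pi_{\rm ref}^+(x).$$

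We call $q(x)$ the *pass rate*. When it is positive, the accuracy projection $\pi^\star(\cdot\mid x)$ is the reference conditioned on $\mathcal Y_+(x)$. For $p\in(0,1/2]$, define

$$\operatorname{Gap}_p(\pi)=\mathbb E_{x\sim\mathcal D}\big[(1-\pi^+(x))\,\mathbf 1\{q(x)\ge p\}\big].\tag{1}$$

Prompts with smaller pass rate may appear in the log, and the learner is not told which they are.

We assume that each prompt has infinitely many *rewordings*. Every verifier in $\mathcal R$ treats these identically, although the reference need not. Any class can be extended in this way, and we do so implicitly in examples. The assumption is used only in lower bounds that apply to every class.

The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\Lambda=\log(2MN/p)$.

### 2.2 Mixed-Pair Dimension

**Definition 2.1 (Mixed-Pair Dimension).** Set $h_r(x,y,y')=r(x,y)$ when $r(x,y)\ne r(x,y')$, and leave it undefined otherwise. Triples $z_1,\dots,z_k$ are *shattered* if, for every $\sigma\in\{\pm1\}^k$, some $r\in\mathcal R$ has $h_r(z_i)=\sigma_i$ for all $i$. The mixed-pair dimension $\operatorname{mp}(\mathcal R)$ is the supremum of such $k$.

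The main example is a *linear-score class*. Given features $\phi(x,y)\in\mathbb R^d$, it contains all verifiers of the form

$$r(x,y)=1\iff\langle\theta,\phi(x,y)\rangle\ge t(x),\tag{2}$$

where $\theta\in\mathbb R^d$ and the cutoff function $t$ is arbitrary.

**Proposition 2.2 (Comparison with Standard Dimensions).**

(a) *Every class satisfies $\operatorname{mp}(\mathcal R)\le\operatorname{VC}(\mathcal R)\le\log_2|\mathcal R|$.*

(b) *A linear-score class has $\operatorname{mp}(\mathcal R)\le d$, although its VC dimension can be infinite.*

(c) *Some class with $\mathcal Y=\{0,1\}$ and $\operatorname{mp}(\mathcal R)=1$ has the following property. Suppose a score class contains, for each verifier, a score $f$ that orders all its mixed pairs correctly. Then the maps $x\mapsto\mathbf 1\{f(x,1)>f(x,0)\}$ have infinite VC dimension.*

Part (c) is a translation of a theorem of Alon et al. (2021). It shows that a guarantee in terms of mixed pairs can apply where VC bounds for both verifiers and scores are infinite (proof in Appx. B.1).

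### 2.3 Learnability from Logged Rollouts

Call a loss *learnable* if some learner drives its expectation to zero as $M\to\infty$, uniformly over instances.

**Theorem 2.3 (Characterization of Offline RLVR).** *In the setting of Sec. 2.1, the following are equivalent.*

1. *$\operatorname{mp}(\mathcal R)$ is finite.*
2. *For every $p$, $\operatorname{Gap}_p$ is learnable with $N=1$.*
3. *$\operatorname{Gap}_{1/2}$ is learnable when every reference-supported response to each training prompt is labeled.*
4. *For every $p$, the loss $\mathbb E_x[\operatorname{TV}(\hat\pi,\pi^\star)\mathbf 1\{q(x)\ge p\}]$ is learnable with $N=1$ when training and test prompts come with their pass rates.*

Item 3 gives the learner everything that reference-supported online sampling could reveal on those prompts. Such interaction therefore makes no additional class learnable (proof in Appx. B.3).

## 3 RAMP: Ranking from Mixed Pairs

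A *comparator* is a map $c(x,y,y')\in\{0,\frac12,1\}$ with $c(x,y,y')+c(x,y',y)=1$. It need not be transitive. It *misorders* $(y,y')$ at $x$ if $h_r(x,y,y')=1$ and $c(x,y,y')<1$.

Let $\delta_c(x)$ be the probability of this event for two independent reference responses. Let $f_L(c;x)$ be the probability that $L$ such responses contain a misordered pair, and put $f_L(c)=\mathbb E_x f_L(c;x)$.

**Lemma 3.1 (Short Comparator Lists).** *Let $\operatorname{mp}(\mathcal R)\le d$ with $d\ge1$. From $m$ independent unlabeled groups of size $L\ge2$, one can construct a list $\mathcal C$ with $\log|\mathcal C|\le K$, where $K\lesssim d\log^2(2mL)$. For every $r\in\mathcal R$, some member misorders no pair in these groups. Any choice $c$ of such a member satisfies $\mathbb E f_L(c)\le4K/m$.*

A comparator induces the Borda score

$$b_c(x,y)=\mathbb E_{y'\sim\pi_{\rm ref}(\cdot\mid x)}\,c(x,y,y').$$

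For $u\in(0,1]$, let $\pi_{c,u}$ be the reference conditioned on the top $u$ fraction of this score, with ties split proportionally. Its density relative to the reference is at most $1/u$. No policy with that density bound has accuracy above $\min\{1,q(x)/u\}$.

**Lemma 3.2 (Comparators Yield Rankings).** *For every comparator, prompt and $u\in(0,1]$,*

$$\pi_{c,u}^+(x)\ge\min\{1,q(x)/u\}-\sqrt{2\delta_c(x)}/u.\tag{3}$$

Taking $u=q(x)$ shows that the correct set is close to an upper level set of the Borda score. Thus, under any fixed prompt distribution and reference, a class of finite dimension is approximated by a short list of scores with free cutoffs (proofs in Appx. B.1). Alg. 1 uses this structure in two ways.

---

**Algorithm 1** RAMP

**Require:** The log, $\mathcal R$, $\pi_{\rm ref}$ and $p$.

*Pair mode, for $N\ge2$*

1. Build $\mathcal C$ from the logged groups. Choose $c\in\mathcal C$ that misorders no logged pair.
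2. At a test prompt, draw $L=\max\{N,\lceil p^{-1}\log M\rceil\}$ reference responses. Return one maximizing $\sum_{j\ne i}c(x,y_i,y_j)$.

*Pooled mode, for any $N$, with levels $u(x)$ that default to $p$*

1. Put $m=\lfloor M/2\rfloor$. At each of the first $m$ prompts, draw $L=2\lceil M^2/p^2\rceil$ unverified responses. Build $\mathcal C$ from these groups.
2. Choose $\hat c\in\mathcal C$ minimizing the average, over the next $m$ logged groups, of
$$W(c)=\frac{\mathbf 1\{u(x)\ge p\}}N\sum_{i=1}^N\frac{\pi_{c,u(x)}(y_i\mid x)}{\pi_{\rm ref}(y_i\mid x)}\mathbf 1\{r_i=-1\}.$$
3. Return $\pi_{\hat c,u(x)}$ where $u(x)\ge p$, and the reference elsewhere.

---

Pair mode learns only from labels in mixed groups. Pooled mode never needs two labels on one prompt. Its statistic $W$ estimates the accuracy gap by importance weighting, as in the accuracy-gap identity of APEX.

## 4 Minimax Accuracy Gaps and Group-Size Efficiency

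Let $\mathfrak G(\mathcal R)$ be the infimum over learners of the largest expected $\operatorname{Gap}_p$ among instances with $\Pr_x[q(x)<p]\le\zeta$. The learner knows $p$ and $\zeta\in[0,1]$. Taking $\zeta=1$ imposes no restriction. With $1/0=\infty$, define

$$\Phi=\min\left\{1,\ \frac dM+\frac d{MNp}+\min\left[\frac d{MN(N-1)p^2},\ \sqrt{\frac{\zeta d}{MNp}}\right]\right\}.\tag{4}$$

**Theorem 4.1 (Minimax Accuracy Gap).** *Let $d\ge2$. In the setting of Sec. 2.1, the following hold for all $M,N,p,\zeta$.*

(a) *Every class with $\operatorname{mp}(\mathcal R)\le d$ has $\mathfrak G(\mathcal R)\lesssim\Lambda^4\Phi$. One of the two modes of RAMP attains this bound.*

(b) *Every class with $\operatorname{mp}(\mathcal R)\ge d$ has $\mathfrak G(\mathcal R)\gtrsim\min\{1,d/M\}$.*

(c) *Some linear-score class in $\mathbb R^d$ has $\mathfrak G(\mathcal R)\gtrsim\Phi$.*

When $Np\ge1$, parts (a) and (b) match up to logarithms for every class of dimension $d$ (proofs in Appx. B.2 and B.3).

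The last term of (4) reflects an ambiguity in incorrect labels. A failure can mean that another response was better, or that the prompt had no reachable solution. Observing two rare responses together resolves the ambiguity, at a rate of about $N(N-1)p^2$ per group. Otherwise the learner must average the ambiguity away, which gives the square root.

**Corollary 4.2 (Group-Size Efficiency).** *Fix $n=MN$ and $d\ge2$, and put $s=d/(np)$. Up to the logarithmic factor in Thm. 4.1, the worst minimax gap among classes of dimension at most $d$ is*

$$\min\left\{1,\ s\left[1+Np+\min\left\{\frac1{(N-1)p},\sqrt{\frac\zeta s}\right\}\right]\right\}.\tag{5}$$

*For $s\le1$, this is of order $s$ at $N\asymp1/p$ and of order $s+\sqrt{\zeta s}$ at $N=1$.*

For constant $\zeta$, reaching gap $\epsilon$ thus takes about $d/(p\epsilon)$ verified responses with well-sized groups and $d/(p\epsilon^2)$ with single rollouts. Larger groups waste labels on too few prompts.

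Single rollouts still suffice statistically. The next result shows that they do not suffice computationally. Here features are part of the input, the reference can be sampled, and the output policy must be efficiently samplable.

**Theorem 4.3 (Efficient Learning Requires Groups).** *Consider linear-score classes in $\mathbb R^d$.*

(a) *For $N\ge2$, a polynomial-time learner attains*
$$\mathbb E\operatorname{Gap}_p\lesssim\Lambda^2\left[\frac dM+\frac d{MN(N-1)p^2}\right].$$

(b) *Assume the subexponential LWE hypothesis of Diakonikolas et al. (2022). There is a constant $\epsilon_1>0$ with the following property. If $M,N,1/p$ are efficiently computable and polynomially bounded in $d$, no polynomial-time learner guarantees, for all large $d$,*
$$\mathbb E\operatorname{Gap}_p\le\epsilon_1\min\left\{1,\frac1{MN(N-1)p^2}\right\}.$$
*This remains true on instances with $\Pr_x[q(x)<p]=o(1)$.*

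The lower bound matches the pair term in $M$, $N$ and $p$, but not in $d$ (proof in Appx. B.4).

## 5 Projection Recovery and Stochastic Labels

An accurate policy only needs to select responses near the top of the ranking. The projection must retain every correct response, so it also needs the cutoff. In Secs. 5.1 and 5.2, $\operatorname{mp}(\mathcal R)\le d$ with $d\ge1$. We set $\operatorname{TV}(\hat\pi,\pi^\star)=1$ where $q(x)=0$. Proofs are in Appx. B.5.

### 5.1 Recovery from a Predicted Pass Rate

For an estimate $u(x)\in[0,1]$, define its relative error by

$$\rho(x)=\frac{|u(x)-q(x)|}{\max\{u(x),q(x)\}}.$$

**Theorem 5.1 (Projection and Pass-Rate Equivalence).**

(a) *Suppose training and test prompts carry values of a function $u$ fixed independently of the log. For every $N\ge1$, pooled RAMP satisfies*

$$\mathbb E\big[\operatorname{TV}(\hat\pi,\pi^\star)\mathbf 1\{u\ge p\}\big]\le2\,\mathbb E\big[\rho\,\mathbf 1\{u\ge p\}\big]+O\!\left(\Lambda^2\left[\frac dM+\frac d{MNp}\right]\right).\tag{6}$$

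(b) *Conversely, any policy $\pi\ll\pi_{\rm ref}$ determines, without labels, an estimate $u$ with $\rho(x)\le4\operatorname{TV}(\pi,\pi^\star)$ at every prompt with $q(x)>0$.*

With exact pass rates, the last term of (4) disappears, and the guarantee strengthens from accuracy to total variation. In this minimax sense, mixed groups substitute for knowledge of prompt difficulty.

### 5.2 Recovery from a Prompt's Own Group

At a logged prompt, the group itself supplies information about the cutoff.

**Theorem 5.2 (Projection at a Logged Prompt).** *For $M,N\ge2$, some learner's policy at the first logged prompt satisfies*

$$\mathbb E\operatorname{TV}(\hat\pi,\pi^\star)\le\mathbb E_x\min\left\{1,\frac1{Nq(x)}\right\}+O\!\left(\frac{\Lambda^2d}M\right).\tag{7}$$

*Conversely, there is a class of mixed-pair dimension zero with the following property. For every $M$ and every learner that is not given pass rates, the worst-case expected distance is at least $\frac1{16}\min\{1,1/(Np)\}$ at the first logged prompt and at least $1/4$ at a fresh prompt. Both bounds hold with all pass rates in $[p,2p]$.*

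A factor $1/(Nq)$, as in the APEX bound, is therefore unavoidable in general for projection recovery, however many prompts are logged. In (7) it carries neither a dimension nor a factor $1/(1-q)$.

### 5.3 Learnability with Stochastic Labels

Now let each rollout be correct independently with probability $\eta(x,y)$, where $\eta$ lies in a known class $\mathcal F$. The other conventions of Sec. 2.1 remain in force. Define $d_\gamma$ as in Def. 2.1, using the sign of $\eta(x,y)-\eta(x,y')$ when its magnitude is at least $\gamma$. Let $\operatorname{Reg}_p$ be the shortfall in average accuracy from the best policy with $\pi\le\pi_{\rm ref}/p$.

**Theorem 5.3 (Stochastic-Label Characterization).** *If $d_\gamma\le d$ with $d\ge1$, pooled RAMP at scale $\gamma$ attains*

$$\mathbb E\operatorname{Reg}_p\le6\gamma+O\!\left(\Lambda^2\left[\frac dM+\sqrt{\frac d{MNp}}\right]\right).$$

*If $d_\gamma\ge8MN$, every reference-supported learner has expected regret at least $\gamma/4$ on some instance. Hence, for any fixed $N$ and $p$, regret is learnable if and only if $d_\gamma$ is finite for every $\gamma>0$.*

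## 6 Conclusion

Under realizability and reference support, the orientations of mixed pairs determine what offline RLVR can learn. Unknown prompt difficulty determines how rollouts should be grouped, and it is also what separates accuracy from recovery of the projection.

The results have three main limits. The general learners are information-theoretic and reweight complete responses, so they give no guarantee for autoregressive fine-tuning. The rates contain logarithmic gaps. For $N<1/p$, the full rate is tight in the worst case over classes, and particular classes can be easier.

## A Related Work

**Offline RLVR and logged policy learning.** Guarantees for logged learning commonly assume a small policy, score or reward class (Swaminathan & Joachims, 2015; Zhao et al., 2026; Shu et al., 2026; Anonymous, 2026). Joshi et al. (2025) use the cardinality of a reward class to learn from correct demonstrations. These are sufficient conditions, whereas Thms. 2.3 and 5.3 are equivalences. For adaptive best-arm identification without coverage, Brukhim et al. (2025) show that no combinatorial dimension characterizes learnability.

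**Group size and prompt difficulty.** Zhou et al. (2026) optimize group size for the GRPO gradient, and Zhu et al. (2026) use mixed-pair counts to motivate balanced groups. Sudalairaj et al. (2026) propose the inverse pass rate as a group-size heuristic. Cor. 4.2 gives that scale a minimax justification over all offline learners. Removing a unit-specific nuisance through discordant pairs is classical in panel data (Chamberlain, 1980; Manski, 1987). Krishnamurthy et al. (2018) allow arbitrary additive context effects in bandits.

**Ranking, partial concepts and compression.** Mixed-pair dimension is the VC dimension of a partial concept class (Long, 2001; Alon et al., 2021). It is related to the rank dimension of a score class (Agarwal & Roth, 2005), and it equals the dimension of Natarajan (1989) when answers are unique. Lem. 3.1 adapts boosting-based compression (Littlestone & Warmuth, 1986; Freund, 1995; David et al., 2016; Alon et al., 2021) to groups. Building a list from unlabeled data follows Hopkins et al. (2022). Lem. 3.2 is in the line of Borda reductions (Balcan et al., 2008) and thresholded rankings (Narasimhan & Agarwal, 2013). Its policy is a quantilizer (Taylor, 2016). Our contributions are the resulting characterizations, the minimax dependence on group size, and the projection theorems.

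## B Proofs and Technical Details

We first construct rankings, then prove the statistical upper and lower bounds. The last two parts treat computation, projection recovery and stochastic labels. At a fixed prompt, we write $\mu=\pi_{\rm ref}(\cdot\mid x)$ and $S=\mathcal Y_+(x)$. Integrals over responses are with respect to $\mu$.

### B.1 Dimension, Comparators and Rankings

*Proof of Prop. 2.2.* If the triples $(x_i,y_i,y_i')$ are shattered, then $\mathcal R$ shatters the points $(x_i,y_i)$. This gives (a).

In (2), a mixed pair is oriented by the strict sign of $\langle\theta,\phi(x,y)-\phi(x,y')\rangle$. Homogeneous halfspaces shatter at most $d$ vectors. The free cutoffs, however, shatter one response at each of arbitrarily many prompts. This gives (b).

For (c), Alon et al. (2021) construct a class $\mathbb H\subseteq\{0,1,\star\}^{\mathbb N}$ of VC dimension one such that every total class containing an extension of each member has infinite VC dimension. For $h\in\mathbb H$, declare $y$ correct at $x$ when $h(x)\in\{y,\star\}$. The resulting class has mixed-pair dimension one, and the maps in (c) contain an extension of each $h$. □

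*Proof of Lem. 3.1.* We use the one-inclusion predictor of Haussler et al. (1994), in its form for partial classes (Long, 2001; Alon et al., 2021). For a partial class of VC dimension at most $d$, it maps labeled samples deterministically to total classifiers. Given $k$ independent examples from a distribution on which the target is defined, its expected error is at most $d/(k+1)$. Extend it arbitrarily to unrealizable samples.

Set
$$T=\lceil18\log(2mL^2)\rceil,\qquad s=3dT,\qquad K=s\log(2mL^2).$$
An *index* specifies a group, two positions in it, and a sign. A sequence of $s$ indices gives $T$ labeled samples of size $3d$. Apply the predictor to each and let $g$ be their majority vote, breaking ties in a fixed way. Define
$$c(x,y,y')=\tfrac12+\tfrac14\big(g(x,y,y')-g(x,y',y)\big).$$
The list of these comparators has size at most $e^K$ and uses no verifier labels.

Let $Z$ contain all ordered mixed triples in the groups. If it is empty, every member is consistent. Otherwise, for every distribution on $Z$, some correctly labeled sample in $Z^{3d}$ gives error at most $1/3$. By the minimax theorem, some distribution over these samples errs at each $z\in Z$ with probability at most $1/3$.

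Draw $T$ samples from this distribution. By Hoeffding's inequality, at least half err at a given $z$ with probability at most $e^{-T/18}\le1/(2mL^2)$. Since $|Z|\le mL^2$, some majority is correct on all of $Z$. Its comparator misorders no pair in the groups.

For a fixed index sequence, the comparator depends on at most $s$ groups. The probability that it has $f_L>\epsilon$ and misorders no pair in the remaining groups is at most $e^{-\epsilon(m-s)}$. If $m\ge2K$, a union bound gives
$$\Pr[f_L(c)>\epsilon]\le e^{K-\epsilon m/2}$$
for any consistent choice $c$. Integration yields $\mathbb Ef_L(c)\le2(K+1)/m\le4K/m$. For $m<2K$, the bound is trivial. □

The next lemma treats deterministic and stochastic labels together. Write $\pi_{c,u}=w\mu/u$. The weight $w$ maximizes $\int wb_c$ subject to $0\le w\le1$ and $\int w=u$.

**Lemma B.1 (Borda Exchange).** *Let $U\subseteq B\subseteq\mathcal Y$ and $V\subseteq B^c$. Suppose that the pairs with $c<1$ have $\mu\otimes\mu$-mass at most $\delta$ within each of $U\times B^c$ and $B\times V$. Then*
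$$\min\left\{\int_U(1-w),\ \int_Vw\right\}\le\sqrt{2\delta}.$$

*Proof.* Let $a$ be the minimum. Choose $0\le\alpha\le(1-w)\mathbf 1_U$ and $0\le\beta\le w\mathbf 1_V$, each with integral $a$. The weight $w+\alpha-\beta$ is feasible, so $\int\alpha b_c\le\int\beta b_c$.

The identity $c(y,y')+c(y',y)=1$ gives $\iint\alpha(y)\alpha(y')c(y,y')=a^2/2$, and likewise for $\beta$. Since $\mathbf 1_{B^c}+\alpha\le1$ and $\mathbf 1_B+\beta\le1$,
$$\int\alpha b_c\ge a\mu(B^c)-\delta+\frac{a^2}2,\qquad \int\beta(1-b_c)\ge a\mu(B)-\delta+\frac{a^2}2.$$
The left sides sum to at most $a$. Hence $a^2\le2\delta$. □

*Proof of Lem. 3.2.* Take $U=B=S$ and $V=S^c$. The minimum in Lem. B.1 equals $\min\{q,u\}-\int_Sw$. Divide by $u$. □

### B.2 Accuracy-Gap Upper Bounds

**Pair mode.** For $L\ge N\ge2$, divide $L$ positions into at most $4L/N$ blocks of size at most $\lfloor N/2\rfloor$. Every pair of positions lies in the union of two blocks. A union bound gives

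$$f_L(c)\le8(L/N)^2f_N(c).\tag{8}$$

Suppose the test candidates contain $k\ge1$ correct responses and no misordered pair. Each correct candidate has total at least $L-k$, while each incorrect candidate has total at most $L-k-1$. The returned response is therefore correct. It follows that

$$\operatorname{Gap}_p\le e^{-pL}+f_L(c)\lesssim\frac1M+\Lambda^2\left(1+\frac1{(Np)^2}\right)f_N(c).\tag{9}$$

**Pooled mode.** Where $u(x)\ge p$, let $\ell(x)$ be the smallest error of a policy with density at most $1/u(x)$. Define the excess error
$$e_c(x)=1-\pi_{c,u(x)}^+(x)-\ell(x)\in[0,1].$$
Set $\ell=e_c=0$ elsewhere. Bars on these quantities denote averages over $\mathcal D$.

**Lemma B.2 (Pooled Selection).** *For a fixed list with $\log|\mathcal C|\le K$, and for deterministic or stochastic labels,*
$$\mathbb E\bar e_{\hat c}\le\frac83\min_{c\in\mathcal C}\bar e_c+O\!\left(\frac Km\Big(1+\frac1{Np}\Big)+\sqrt{\frac{K\bar\ell}{mNp}}\right).$$

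*Proof.* Given $x$, the statistic $W(c)$ is a sum of $N$ independent terms in $[0,1/(Np)]$, with total mean $e_c+\ell$. Fix $0<\lambda\le\frac14\min\{1,Np\}$ and put $b=\lambda^2/(Np)\le\lambda/4$. Each term $Y$ satisfies $e^{-\lambda Y}\le1-(\lambda-b)Y$. Thus
$$\mathbb E\big[e^{-\lambda(W(c)-\ell)}\mid x\big]\le e^{-3\lambda e_c/4+b\ell}\le1-\tfrac38\lambda e_c+2b\ell.$$
The last step uses $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$.

Let $\hat X(c)$ be the sample mean of $W(c)-\ell(x)$. Independence across groups gives
$$\mathbb E\sum_{c\in\mathcal C}\exp\Big(m\big[-\lambda\hat X(c)+\tfrac38\lambda\bar e_c-2b\bar\ell\big]\Big)\le e^K.$$
Keep the term $c=\hat c$ and apply Jensen's inequality. Since $\hat c$ minimizes $\hat X$, we have $\mathbb E\hat X(\hat c)\le\min_c\bar e_c$. Therefore
$$\tfrac38\mathbb E\bar e_{\hat c}\le\min_c\bar e_c+\frac{2\lambda\bar\ell}{Np}+\frac K{\lambda m}.$$
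Take $\lambda=\min\{1/4,\ Np/4,\ \sqrt{KNp/(m\bar\ell)}\}$. □

*Proof of Thm. 4.1(a).* The claim is trivial for $M=1$. For pair mode, combine (9) with Lem. 3.1 to obtain
$$\mathbb E\operatorname{Gap}_p\lesssim\Lambda^4\left[\frac dM+\frac d{MN(N-1)p^2}\right].$$

In pooled mode, a group of size $L$ contains $\lceil M^2/p^2\rceil$ disjoint pairs. If $\delta_c(x)>p^2/M^2$, then $f_L(c;x)\ge1-e^{-1}>1/2$. Otherwise, Lem. 3.2 gives $e_c(x)\le\sqrt2/M$. In both cases,

$$e_c(x)\le\sqrt2/M+2f_L(c;x).\tag{10}$$

Lem. 3.1 now gives $\mathbb E\min_c\bar e_c\lesssim\Lambda^2d/M$. The list is independent of the selection groups, so Lem. B.2 yields, for any $d\ge\max\{1,\operatorname{mp}(\mathcal R)\}$,

$$\mathbb E\bar e_{\hat c}\lesssim\Lambda^2\left[\frac dM+\frac d{MNp}\right]+\Lambda\sqrt{\frac{\bar\ell d}{MNp}}.\tag{11}$$

For $u\equiv p$, we have $\ell=(1-q/p)_+$. Thus $\bar\ell\le\zeta$ and $\operatorname{Gap}_p\le\bar e_{\hat c}$. Use the mode with the smaller bound. □

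### B.3 Lower Bounds and the Characterization

*Proof of Thm. 4.1(b).* Take $d$ shattered triples and use rewordings to make their prompts distinct. Let the reference be uniform on each pair. Fix the orientation of one triple, and choose the other $k=d-1$ orientations uniformly. For each pattern, choose a verifier realizing it. Every pass rate on these prompts is $1/2$.

Put $\epsilon=\min\{1,k/(2M)\}$. Give each of the $k$ prompts mass $\epsilon/k$, and give the remaining mass to the fixed prompt. Each of the $k$ prompts is absent from the log with probability at least $1/2$. Its orientation is then still uniform, so any reference-supported policy errs there with probability $1/2$. The expected gap is at least $\epsilon/4$.

The argument is unchanged if the learner receives the pass rates of training and test prompts, together with all reference-supported labels at training prompts. □

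*Proof of Thm. 4.1(c).* Let $k=d-1$. Prompts are pairs $(j,\xi)$ with $j\in\{0,\dots,k\}$ and tag $\xi\in\mathbb N$. The responses $+,-,\circ$ have reference probabilities $p,p,1-2p$. Using standard basis vectors $\mathbf e_j$ and $\mathbf e_0=0$, set
$$\phi((j,\xi),\pm)=\pm\mathbf e_j,\qquad\phi((j,\xi),\circ)=-2\mathbf e_d.$$
Take $\theta=(\sigma,1)$ with $\sigma$ uniform on $\{\pm1\}^k$. For $j\ge1$, three cutoffs give three prompt types.

| Type | Cutoff | Correct responses |
|---|---|---|
| Decisive | $0$ | $\sigma_j$ only |
| Easy | $-1$ | $+$ and $-$ |
| Unsolvable | $2$ | None |

Prompts with $j=0$ always have cutoff $-1$.

Fix $\epsilon\in(0,1/2]$ and $z\in[0,\zeta/4]$. Give each $j\ge1$ probability $(\epsilon+2z)/k$, and give $j=0$ the remainder. Draw tags uniformly from $\{1,\dots,T\}$. Assign types independently to prompts with $j\ge1$, in proportions $\epsilon:z:z$.

As $T\to\infty$, the realized instance satisfies $\Pr_x[q<p]\le\zeta$ with probability tending to one. The logged and test tags are also distinct with probability tending to one. It therefore suffices to bound the Bayes risk when every sampled prompt receives a fresh type.

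Let $\rho_2$ be the probability that a group contains both $+$ and $-$, and let $\rho_1$ be the probability that it contains exactly one of these two responses. Then
$$\rho_2\le N(N-1)p^2,\qquad\rho_1+\rho_2\le\min\{1,2Np\}.$$

Consider flipping $\sigma_j$. If both responses appear, mass $\epsilon/k$ moves from one label pattern to a previously impossible pattern. If only one appears, the masses $(z+\epsilon)/k$ and $z/k$ of its two labels are exchanged. With $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, the two laws of one group satisfy

$$H^2\le\frac{2\epsilon}k\left(\rho_2+\rho_1\frac\epsilon{z+\epsilon}\right).\tag{12}$$

If $MH^2\le1/4$, the two logs have total variation distance at most $1/2$. Every estimate of $\sigma_j$ then errs with probability at least $1/4$. The test prompt is decisive with index $j$ with probability $\epsilon/k$. Summing over $j$ gives expected gap at least $\epsilon/4$.

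By (12), each of the following choices ensures $MH^2\le1/4$:
$$z=0,\qquad\epsilon=\min\left\{\frac12,\ \frac k{8M\min\{1,2Np\}}\right\},$$
and, when $\zeta>0$,
$$z=\frac\zeta4,\qquad\epsilon=\min\left\{\frac12,\ \frac k{16MN(N-1)p^2},\ \sqrt{\frac{kz}{32MNp}}\right\}.$$
Since $k\ge d/2$, the larger value of $\epsilon$ is $\gtrsim\Phi$. □

*Proof of Cor. 4.2.* Substitute $M=n/N$ in (4), and apply Thm. 4.1(a), Thm. 4.1(c) and Prop. 2.2(b). □

*Proof of Thm. 2.3.* Item 1 implies item 2 by Thm. 4.1(a) with $\zeta=1$. It implies item 4 by Thm. 5.1(a) with $u=q$. Item 2 implies item 3, because the learner in item 3 can simulate a log.

If the dimension is infinite, the proof of Thm. 4.1(b) gives gap at least $1/4$ for every $M$, even with the information in items 3 and 4. Total variation from $\pi^\star$ is at least the probability of missing its support, so the same bound applies to item 4. Each of these two items therefore implies item 1. □

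### B.4 Computation for Linear Scores

*Proof of Thm. 4.3(a).* Minimize $\|\theta\|^2$ subject to $\langle\theta,\phi(x,y)-\phi(x,y')\rangle\ge1$ for every logged pair with $y$ correct and $y'$ incorrect. This convex program is feasible and has a unique solution. Let $c$ compare responses by the resulting score.

By the optimality conditions and Carathéodory's theorem, the solution is a nonnegative combination of at most $d$ active constraint vectors. Deleting a group that supplies none of them leaves the solution unchanged. Among $M+1$ groups, at most $d$ can therefore contain a misordered pair when left out. Exchangeability gives $\mathbb Ef_N(c)\le d/(M+1)$. Deploy $c$ as in pair mode and apply (9). □

For part (b), we use the following result of Diakonikolas et al. (2022). Their hypothesis is that, for every $\beta<1$, LWE in dimension $n$ with polynomial modulus and noise width a sufficiently large multiple of $\sqrt n$ cannot be solved in time $2^{O(n^\beta)}$ with advantage $2^{-O(n^\beta)}$.

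**Massart hardness.** *Under this hypothesis, there are constants $\nu_0\in(0,1/2)$ and $\epsilon_0>0$ with the following property. Suppose examples in $\mathbb R^k$ are labeled by a halfspace, and the label of $v$ is flipped with probability $\nu(v)\le\nu_0$, where $\mathbb E\nu(v)\le2^{-\sqrt{\log k}}$. No polynomial-time algorithm finds, with probability at least $2/3$ on every such instance, an efficiently evaluable classifier of error at most $\epsilon_0$.*

*Proof of Thm. 4.3(b).* Take such an instance with $k=d-2$. After appending a constant coordinate and rescaling, write its examples as $(\psi,b)$, with $\|\psi\|\le1$ and clean label $\operatorname{sign}\langle w,\psi\rangle$ for a unit vector $w$. Inputs have finite precision, so we may assume $\langle w,\psi\rangle\ne0$.

Prompts are pairs $(\psi,\xi)$ with a uniform $d$-bit tag. Use the responses and reference of Thm. 4.1(c), with
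$$\phi(x,\pm)=(\pm\psi,0),\qquad\phi(x,\circ)=(0,-2),\qquad\theta=(w,1).$$
Assign each prompt independently the decisive, easy or unsolvable cutoff, with probabilities $1-2\nu(\psi)$, $\nu(\psi)$ and $\nu(\psi)$. Give these prompts total mass
$$\lambda=\min\{1,\ 1/(20MN(N-1)p^2)\}.$$
Put the remaining mass on an easy dummy prompt with $\psi=0$. With probability $1-e^{-2^{\Omega(d)}}$ over the assignment, the unsolvable mass is $o(1)$, by Hoeffding's inequality.

Given $\psi$, the label of $+$ has the law of $b$, and the label of $-$ has the law of $-b$. One Massart example therefore simulates any group that does not contain both responses. The probability that some non-dummy group contains both is at most $1/20$. Tags collide with probability $o(1)$. The whole log can thus be simulated to within total variation $1/20+o(1)$.

Suppose a learner guarantees expected gap at most $\lambda(1-2\nu_0)\epsilon_0/40$. Turn its policy into a classifier by fixing a fresh random tag and its sampling randomness, and by mapping $\circ$ to $+$. Given $\psi$, a fresh prompt is decisive with probability at least $1-2\nu_0$. The expected disagreement with the clean halfspace is therefore at most $\epsilon_0/40+o(1)$.

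By Markov's inequality and the simulation bound, the classifier trained on the simulated log has disagreement at most $\epsilon_0/2$ with probability at least $9/10-o(1)$. Its error is then at most $\epsilon_0/2+o(1)$, contradicting Massart hardness. Take $\epsilon_1=(1-2\nu_0)\epsilon_0/800$. □

### B.5 Projection Recovery and Stochastic Labels

*Proof of Thm. 5.1.* For (a), fix a prompt with $u\ge p$ and $q>0$, and write $\hat\pi=w\mu/u$. The overlap of $\hat\pi$ and $\pi^\star$ is at least
$$\frac{\int_Sw}{\max\{u,q\}}=\frac{\min\{u,q\}-ue_{\hat c}}{\max\{u,q\}}.$$
Hence $\operatorname{TV}(\hat\pi,\pi^\star)\le\rho+e_{\hat c}$. This also holds when $q=0$, since then $\rho=1$. Moreover, $\ell=(1-q/u)_+\le\rho$. Apply (11), and bound its square-root term, including the universal constant, by $\bar\ell+O(\Lambda^2d/(MNp))$.

For (b), put $v=\pi/\pi_{\rm ref}$ and $\tau=\operatorname{TV}(\pi,\pi^\star)$. Let $1/u$ be a median of $v$ under $\pi$.

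If $u\le q$, the set $A=\{v\ge1/u\}$ has $\pi(A)\ge1/2$ and $\pi^\star(A)\le(u/q)\pi(A)$. Thus $\tau\ge\rho/2$.

If $u>q$, the set $A=S\cap\{v\le1/u\}$ has $\pi(A)\ge1/2-\tau$ and $\pi^\star(A)\ge(u/q)\pi(A)$. Thus
$$\tau\ge(u/q-1)\pi(A)\ge\rho(1/2-\tau),$$
which gives $\rho\le4\tau$. Replacing $u$ by $\min\{u,1\}$ can only reduce $\rho$. □

*Proof of Thm. 5.2.* Learn a consistent comparator $c$ from the other $M-1$ groups. At the first prompt, let
$$A=\{y:c(x,y,y_i)>0\text{ for some correct response }y_i\text{ in its group}\}.$$
Return the reference conditioned on $A$, or the reference itself if $\mu(A)=0$. For $q>0$,

$$\operatorname{TV}(\hat\pi,\pi^\star)\le\frac{\mu(S\setminus A)}q+\min\left\{1,\frac{\mu(A\setminus S)}q\right\}.\tag{13}$$

Condition on the group having $k$ correct responses, and draw another from $\pi^\star$. These $k+1$ responses are exchangeable, and at most one loses outright to all the others. The new response therefore lies outside $A$ with probability at most $1/(k+1)$. Since $k$ is binomial, the first term of (13) has expectation at most $1/((N+1)q)$.

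Put $a=\mu(A\setminus S)$. Every response in $A\setminus S$ forms a misordered pair with a response in the group. Adding $N$ further responses shows that
$$f_{2N}(c;x)\ge\mathbb E[1-(1-a)^N]\ge\tfrac12\mathbb E\min\{1,Na\}.$$
If $Nq\ge1$, the second term of (13) thus has expectation at most $2f_{2N}(c;x)$. If $Nq<1$, bound total variation by one. Equation (8) and Lem. 3.1 give (7).

For the converse, use three responses. The first is always correct, the third is always incorrect, and the second has an arbitrary label at each prompt. No pair takes both orientations, so the dimension is zero. Give the responses masses $p,s,1-p-s$, with $s\le p$. Draw prompts uniformly from an arbitrarily large set, and assign the second labels independently and uniformly.

The two possible projections are at distance $s/(p+s)$. Whenever the second label is unobserved, any policy has expected distance at least half of this. For a fresh prompt, take $s=p$ to obtain $1/4$. For a logged prompt, take $s=\min\{p,1/(2N)\}$. Its group misses the second response with probability at least $1/2$, so the expected distance is at least $s/(8p)\ge\frac1{16}\min\{1,1/(Np)\}$. □

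*Proof of Thm. 5.3.* The proof of Lem. 3.1 uses only that the target is an antisymmetric partial function on triples. It therefore applies at scale $\gamma$, where a pair is misordered if $\eta(y)\ge\eta(y')+\gamma$ and $c(y,y')<1$.

For $t\in[0,1]$, apply Lem. B.1 with $u=p$ and
$$U=\{\eta>t+2\gamma\},\qquad B=\{\eta>t+\gamma\},\qquad V=\{\eta\le t\}.$$
Whichever term attains the minimum, we obtain
$$\int w\,\mathbf 1\{\eta>t\}\ge\min\{p,\mu(\eta>t+2\gamma)\}-\sqrt{2\delta_c}.$$
The best accuracy under the density bound is $p^{-1}\int_0^1\min\{p,\mu(\eta>t)\}\,dt$. Integrating over $t$ gives $e_c\le2\gamma+\sqrt{2\delta_c}/p$. Thus (10) holds with an additional $2\gamma$. Lem. B.2 with $\bar\ell\le1$ proves the upper bound. The term $d/(MNp)$ is absorbed by its square root unless the bound is already trivial.

For the lower bound, take $k=8MN$ triples shattered at scale $\gamma$, on distinct prompts. Let $\mathcal D$ be uniform on these prompts and the reference uniform on each pair. Draw the orientations $\sigma$ uniformly and choose a function realizing them.

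The logged prompts and responses are independent of $\sigma$, and the labels contain at most $MN$ bits. Since the orientations are independent, $\sum_jI(\sigma_j;\text{log})\le MN$. By Fano's inequality and concavity of binary entropy $h_2$, the average probability $e$ of choosing the worse response satisfies $h_2(e)\ge7/8$. Hence $e\ge1/4$. Each such choice costs at least $\gamma$, and the optimal policy has density $2\le1/p$. The expected regret is therefore at least $\gamma/4$. □
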